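\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\hE{\widehat{\mathbb{E}}}
\def\hJ{\widehat J}

\begin{document}

\title{The Episode Threshold of Policy Search for a Discrete-Time Linear-Quadratic Control Problem, with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many episodes are needed when a discrete-time linear-quadratic (LQ) problem with multiplicative noise is solved by minimizing its sampled terminal cost. For horizon $T$ and $n=e^{cT}$ episodes, we compute the exponential rate of the minimum, in every dimension and for nonlinear policy classes of subexponential complexity. Below an explicit critical value of $c$, training is governed by a moment of order less than two. We then treat mean--variance asset-liability management in a fixed market with $T$ rebalancing dates. The sample efficient frontier is correct if $c$ exceeds a constant $c_0>0.048$ that does not depend on the market parameters. If $c<c_0$, it is flat at an explicit level, and every trained strategy has true variance at least $n^{1-o(1)}$. Finally, we find the sharp leverage limit that prevents this failure.
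\end{abstract}

\section{Introduction}

Searching for a policy on simulated episodes is one of the basic methods of reinforcement learning (RL). In the form given by Ng and Jordan (2000), one draws the noise of $n$ episodes, runs each candidate policy on these episodes, and keeps the policy with the smallest average cost. For bounded costs, they showed that $n$ need only be polynomial in the horizon and in the complexity of the problem. The same objective is used to train neural controllers in Han and E (2016) and hedging strategies in Buehler et al. (2019).

In finance, Li and Ng (2000) embedded the multi-period mean--variance problem in an LQ problem with multiplicative noise and a terminal cost. Wang and Zhou (2020) gave an RL formulation in continuous time, and Huang et al. (2024) proved regret bounds. Our starting point is Li (2024), who studies the discrete-time exploratory problem with a liability, trains with monthly and with daily rebalancing, and judges the outcome by the sample mean and variance of terminal wealth. These experiments raise a question. When does good performance on sampled episodes mean that a policy is nearly optimal, and how does the answer change as the number of periods grows? The terminal cost is a product of many random factors, so the theory for bounded costs does not apply.

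We answer this question for policy search. The threshold is exponential in the number of periods, and we identify its rate (Theorem \ref{thm:general}) and, for a scalar state, the gain that is learned below it (Theorem \ref{thm:scalar}). For asset-liability management, the threshold remains exponential when the market and the calendar horizon are fixed and only the rebalancing frequency increases (Theorem \ref{thm:alm}). In that limit the optimal strategy can be \emph{evaluated} with a number of episodes independent of $T$, but \emph{finding} it by minimizing the sample variance takes $e^{c_0T}$ episodes. We also show that the critical limit on leverage is $(1+\sqrt2)\sqrt{\ln n}$ divided by the volatility (Theorem \ref{thm:cap}).

For one fixed policy, the behavior of the sample cost is well understood. It is the freezing transition of the random energy model of Derrida (1981); see Ben Arous et al. (2005), and Chatterjee and Diaconis (2018) for the corresponding sample size in importance sampling. Our upper bounds use the standard fractional moment estimate for such sums. The optimal moment rates in our formula are, for scalar systems, the control capacities of Ranade and Sahai (2019) up to normalization. Pan et al. (2026) studied how to learn the gain for the logarithmic moment. The strategies that appear below our threshold are relatives of the doubling strategies discussed by Harrison and Kreps (1979).

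On the statistical side, Tu and Recht (2019) found a polynomial gap between model-based and model-free LQ methods under additive noise. Chen et al. (2026) compared trajectory-based optimization with empirical dynamic programming through central limit theorems for a fixed problem. Reppen and Soner (2023) showed that large networks can overlearn by memorizing the training paths. The failure studied here already occurs with one parameter, and it survives validation on fresh episodes.

The main new step is a matching lower bound that holds for all adaptive policies at once. It rests on a submartingale whose effective moment order changes with the state (Lemma \ref{lem:cap}). This construction is in the spirit of the approachability theorem of Blackwell (1956) and of the large deviation duality of Hata et al. (2010). It needs no convexity of the optimal moment rate, and for a scalar state it loses only a factor $1-o(1)$.

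Section 2 states the results for the LQ problem, and Section 3 applies the method to asset-liability management. Section 4 examines ways to repair the training. Section 5 gives numerical values, and Section 6 concludes. The proofs are collected in the Appendix.

\section{Formulation}

Let the state $x_t\in\R^p$ and the control $u_t\in\R^m$ satisfy
\begin{equation}\label{eq:state}
x_{t+1}=A_tx_t+B_tu_t,\qquad t=0,1,\dots,T-1,
\end{equation}
where $x_0\neq0$ is fixed and the pairs of random matrices $(A_t,B_t)$ are i.i.d. In this section we assume that they have finite fourth moments and that
\begin{equation}\label{eq:small}
\P\big(|e'(A_0x+B_0u)|\le\varepsilon\big)\le C_0\varepsilon
\end{equation}
for all $\varepsilon>0$ and all unit vectors $e\in\R^p$ and $(x,u)\in\R^{p+m}$. For jointly Gaussian coefficients, (\ref{eq:small}) holds unless one of these variables is identically zero. The main example is the controlled equation of Li (2024), with one control and standard Gaussian noise:
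\begin{equation}\label{eq:li}
x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)w_t,\qquad BD\neq0,\quad AD\neq BC.
\end{equation}

A \emph{policy} $\pi$ chooses $u_t$ as a measurable function of the past coefficients and an independent random seed. It may thus be nonlinear, history-dependent and randomized. An \emph{episode} is one draw of the coefficients and the seed. Write $\hE$ for the average over $n$ independent episodes, and put
$$
J(\pi)=\E|x_T^\pi|^2,\qquad J^*=\inf_\pi J(\pi),\qquad \hJ(\pi)=\hE|x_T^\pi|^2 .
$$
A positive definite terminal weight reduces to this case by a change of coordinates. Policy search over a class $\Pi$ returns a policy $\hat\pi\in\Pi$ that minimizes $\hJ$ up to a factor $1+o(1)$. Its true cost $J(\hat\pi)$ is computed on a fresh episode, with the training data held fixed.

We let $T\to\infty$, with $n\to\infty$ and $\Pi$ depending on $T$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one. Classes are assumed to be measurably parametrized by Euclidean Borel sets.

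We call $\Pi$ \emph{moderate} if the events $\{|x_T^\pi|>a\}$, for $\pi\in\Pi$ and $a\ge0$, have Vapnik--Chervonenkis (VC) dimension $n^{o(1)}$. By Goldberg and Jerrum (1995), this dimension is $O(m\ln T)$ for the constant gains of a scalar system, and polynomial in $T$ for feedforward or recurrent ReLU networks of polynomial size. All these classes are moderate when $n$ is exponential in $T$.

For $0<\alpha\le1$ and $c>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha)=\lim_{T\to\infty}\frac1T\ln\inf_\pi\E|x_T^\pi|^{2\alpha},\qquad
f_c(\alpha)=\frac{\Lambda(\alpha)+(1-\alpha)c}{\alpha},
\end{equation}
$$
F(c)=\inf_{0<\alpha\le1}f_c(\alpha),\qquad
c^*=\sup_{0<\alpha<1}\frac{\alpha\Lambda(1)-\Lambda(\alpha)}{1-\alpha}.
$$
Thus $\Lambda(1)$ is the exponential rate of $J^*$, and $F(c)<\Lambda(1)$ exactly when $c<c^*$. We call $\Pi$ \emph{rich} if restricting the infimum in (\ref{eq:Lambda}) to $\Pi$ leaves the limit unchanged for each rational $\alpha$. Any class can be made rich by adding $T$ policies.

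\begin{theorem}\label{thm:general}
The limit in (\ref{eq:Lambda}) exists, is finite and does not depend on $x_0$. Moreover $c^*<\infty$. Suppose that $T^{-1}\ln n\to c\in(0,\infty)$ and that $\Pi$ is moderate and rich. Then
\begin{equation}\label{eq:main}
\frac1T\ln\inf_{\pi\in\Pi}\hJ(\pi)\longrightarrow F(c).
\end{equation}
The lower bound in (\ref{eq:main}) does not need richness. If $c<c^*$, then for each $\delta\in(0,1)$ the following hold w.h.p.
\begin{itemize}
\item[(a)] The average cost of $\hat\pi$ on $\lceil n^{1-\delta}\rceil$ fresh episodes is at most $e^{T(F(c)+\delta)}$.
\item[(b)] The true cost satisfies $T^{-1}\ln J(\hat\pi)\ge f_c(\alpha)-\delta$, for any fixed $\alpha$ with $\Lambda(\alpha)>\alpha F(c)$.
\end{itemize}
\end{theorem}

\textit{Proof}. See Appendix B. \hfill$\Box$

\medskip

Below $c^*$, therefore, training and validation both report a cost exponentially smaller than any policy can achieve.

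For $p=1$ the picture is sharper. A constant gain $K\in\R^m$ is the policy $u_t=Kx_t$. Put $R_K=(A_0+B_0K)^2$. Let $K^*$ minimize $\E R_K$, and let $\beta$ be the minimum, so that $J^*=\beta^Tx_0^2$. Define
$$
h=\E\Big[\frac{R_{K^*}}{\beta}\ln\frac{R_{K^*}}{\beta}\Big].
$$
Let $\hat K$ be the result of policy search over all constant gains.

\begin{theorem}\label{thm:scalar}
Let $p=1$ and $T^{-1}\ln n\to c\in(0,\infty)$. Then $\Lambda(\alpha)=\ln\min_K\E R_K^\alpha$, $c^*>0$ and $c^*\ge h$.
\begin{itemize}
\item[(a)] If $c>c^*$, then $\inf_\Pi\hJ/J^*\to1$ for every moderate class containing $K^*$, and $J(\hat K)/J^*\to1$.
\item[(b)] If $c<c^*$, all minimizers of $f_c$ lie in $(0,1)$. The gain $\hat K$ approaches the set of gains that minimize $\E R_K^\alpha$ for one of these $\alpha$. For the system (\ref{eq:li}), there is $\delta>0$ such that $J(\hat K)\ge e^{\delta T}J^*$ w.h.p.
\item[(c)] If $h<c<c^*$, then $\hJ(K^*)/J^*\to1$. Nevertheless, there is $\delta>0$ such that $J(\hat\pi)\ge e^{\delta T}J^*$ w.h.p. for every moderate class containing the constant gains.
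\end{itemize}
\end{theorem}

\textit{Proof}. See Appendix C. \hfill$\Box$

\medskip

In case (c), the sample evaluates the optimal policy correctly and still rejects it. This case does occur. For (\ref{eq:li}) with $C=0$ and $B/D\to0$, we have $h\to0$, while $\liminf c^*$ is at least the positive constant $c_0$ defined in (\ref{eq:c0}) below.

\section{Mean--Variance Model of Asset-liability Management}

We now fix a market and a calendar horizon of unit length, and divide the horizon into $T$ periods of length $\Delta=1/T$. In units of the risk-free asset, the wealth and the liability follow
$$
X_{t+1}=X_t+r_tu_t,\qquad l_{t+1}=q_tl_t,
$$
$$
r_t=B\Delta+D\sqrt\Delta\,w_t,\qquad
q_t=1+\bar A\Delta+\bar C\sqrt\Delta\,\big(\rho w_t+\sqrt{1-\rho^2}\,w_t^\perp\big).
$$
The $w_t$ and $w_t^\perp$ are independent standard Gaussians, $B\ne0$, $D>0$ and $l_0>0$. This is the model of Li (2024), with its coefficients scaled by the period length. The investor minimizes the variance of the surplus $S=X_T-l_T$ subject to $\E S=d$.

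We first recall the classical solution. Put
$$
\theta=B/D,\quad \sigma=\bar C\sqrt{1-\rho^2},\quad \tilde r_t=\theta\sqrt\Delta+w_t,\quad
g=1+(\bar A-\rho\bar C\theta)\Delta,\quad \beta=(1+\theta^2\Delta)^{-1}.
$$
For a Lagrange multiplier $\gamma$, let $z_t=X_t-g^{T-t}l_t-\gamma$ and $v_t=\sqrt\Delta\,(Du_t-\rho\bar Cg^{T-t-1}l_t)$. Then $z_T=S-\gamma$ and
\begin{equation}\label{eq:z}
z_{t+1}=z_t+\tilde r_tv_t+\xi_t,\qquad \xi_t=-\sigma\sqrt\Delta\,g^{T-t-1}l_tw_t^\perp .
\end{equation}
Since $\min_v\E(z+\tilde r_tv)^2=\beta z^2$, the cost $\E z_T^2$ is minimized by $v_t=k^*z_t$, where $k^*=-\theta\sqrt\Delta\,\beta$. Under this policy,
$$
\E z_T=\beta^Tz_0,\qquad \E z_T^2=\beta^Tz_0^2+\sum_{t<T}\beta^{T-t-1}\E\xi_t^2 .
$$
The last $\lfloor sT\rfloor$ terms of the sum converge to
\begin{equation}\label{eq:U}
U(s)=\sigma^2l_0^2\,e^{2\bar A+\bar C^2}\int_0^se^{-(\theta^2+2\rho\bar C\theta+\bar C^2)\tau}\,\mathrm d\tau .
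\end{equation}
This is the unhedgeable risk that arises during the last fraction $s$ of the horizon. Let $\gamma_T$ be the multiplier for which $\E S=d$, and let $S^*$ be the resulting surplus. Then $\gamma_T$ converges, and
$$
\mathrm{Var}(S^*)\to V^*=\frac{(d-d_0)^2}{e^{\theta^2}-1}+U(1),\qquad d_0=X_0-l_0e^{\bar A-\rho\bar C\theta}.
$$

The sample version of the problem is
$$
\widehat V=\inf\big\{\hE(S^\pi-d)^2:\ \pi\in\Pi,\ \hE S^\pi=d\big\}.
$$
Let $\hat\pi$ be any feasible policy within $o(1)$ of this infimum. Here a class is moderate if the events $\{|S^\pi-\gamma|>a\}$, indexed by $\pi,\gamma,a$, have VC dimension $n^{o(1)}$.

We require $\Pi$ to contain the following \emph{two-account} policies, with parameters $(\gamma,t_0,k)$. Before $t_0$ they use $v_t=0$. From $t_0$ on they use
\begin{equation}\label{eq:two}
v_t=kz_t^{(1)}+k^*z_t^{(2)},\qquad z_t^{(1)}=z_{t_0}\prod_{j=t_0}^{t-1}(1+k\tilde r_j),\qquad z_t^{(2)}=z_t-z_t^{(1)} .
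\end{equation}
This family has VC dimension polynomial in $T$. The choice $t_0=0$, $k=k^*$ gives the classical policies. Finally, with $w$ standard Gaussian, define
\begin{equation}\label{eq:c0}
c_0=\sup_{0<\alpha<1,\ k\in\R}\frac{-\ln\E|1+kw|^{2\alpha}}{1-\alpha}.
\end{equation}

\begin{theorem}\label{thm:alm}
We have $0<c_0<\infty$. Suppose that $T^{-1}\ln n\to c\in(0,\infty)$, and that $\Pi$ is moderate and contains the policies (\ref{eq:two}).
\begin{itemize}
\item[(a)] If $c>c_0$, then $\widehat V\to V^*$, and $S^{\hat\pi}-S^*\to0$ in probability on a fresh episode.
\item[(b)] If $c<c_0$, then $\widehat V\to U(c/c_0)$ for every target $d$. If also $d\ne d_0$ or $\sigma\ne0$, then for each $\delta>0$,
$$
\mathrm{Var}(S^{\hat\pi})\ge n^{1-\delta}\qquad\mbox{w.h.p.}
$$
\end{itemize}
\end{theorem}

\textit{Proof}. See Appendix D. \hfill$\Box$

\medskip

Below the threshold, the sample shows no trade-off between mean and variance. It also hides all the unhedgeable liability risk except that of the last fraction $c/c_0$ of the horizon. At $c_0$ the limit jumps by the Markowitz term $(d-d_0)^2/(e^{\theta^2}-1)$.

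\section{Reinforcement Learning Algorithm}

We consider three changes to the training: limiting leverage, replacing the sample mean by a robust statistic, and pooling the periods.

\subsection{The sharp leverage limit}

Take the market of Section 3 without a liability. Fix $\gamma\ne X_0$, put $x_t=X_t-\gamma$, and use the costs $J$ and $\hJ$ of Section 2. Then $J^*\to e^{-\theta^2}x_0^2$. For a constant $\chi>0$, impose the limit
\begin{equation}\label{eq:cap}
|u_t|\le\frac{\chi\sqrt{\ln n}}{D}\,|x_t| .
\end{equation}
Here $\hat\pi$ may be any policy within $o(1)$ of the infimum of $\hJ$. The next result includes sample sizes polynomial in $T$.

\begin{theorem}\label{thm:cap}
Suppose that $n\to\infty$ and $\ln n=o(T)$. Let $\Pi$ be a moderate class of policies satisfying (\ref{eq:cap}) that contains all constant gains satisfying (\ref{eq:cap}).
\begin{itemize}
\item[(a)] If $\chi<1+\sqrt2$, then $\inf_\Pi\hJ/J^*\to1$. If $\Pi$ consists of constant gains, then also $J(\hat\pi)/J^*\to1$.
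\item[(b)] If $\chi>1+\sqrt2$, then $\inf_\Pi\hJ\to0$, and $J(\hat\pi)\ge n^{1-\delta}$ w.h.p. for each $\delta>0$.
\end{itemize}
\end{theorem}

\textit{Proof}. See Appendix E. \hfill$\Box$

\subsection{Robust statistics and pooling}

\begin{proposition}\label{prop:pool}
Consider the system (\ref{eq:li}).
\begin{itemize}
\item[(a)] There are a gain $K\neq K^*$ and $c_1>0$ such that, if $n\le e^{c_1T}$, then w.h.p. the largest sampled cost of $K$ is below the smallest sampled cost of $K^*$.
\item[(b)] Let $\tilde K$ minimize $\hE\sum_{t<T}(A_t+B_tK)^2$. Then $J(\tilde K)/J^*=1+O_{\P}(1/n)$ as $n\to\infty$, uniformly in $T$.
\end{itemize}
\end{proposition}

\textit{Proof}. See Appendix F. \hfill$\Box$

\medskip

By (a), trimmed means, medians of means and even the worst sampled cost all prefer a wrong gain. By (b), the same data determine a nearly optimal gain with a number of episodes independent of $T$. The exponential threshold is caused by scoring whole episodes.

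\section{Numerical Result}

The Poisson expansion of the noncentral chi-square law gives, with $\mu=1/(2k^2)$,
\begin{equation}\label{eq:poisson}
\E|1+kw|^{2\alpha}=\mu^{-\alpha}e^{-\mu}\sum_{j\ge0}\frac{\mu^j}{j!}\,\frac{\Gamma(j+\alpha+\frac12)}{\Gamma(j+\frac12)} .
\end{equation}
At $\alpha=1/5$ and $k^2=2/5$, this is less than $0.9617$. Hence $c_0>0.048$. The table shows the resulting orders of magnitude, without subexponential factors.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Rebalancing & Monthly & Monthly & Daily & Daily & Daily\\
Horizon & 1 year & 5 years & half year & 1 year & 5 years\\ \hline
$T$ & 12 & 60 & 126 & 252 & 1260\\
$e^{0.048T}$ & 2 & 18 & $4\times10^2$ & $2\times10^5$ & $2\times10^{26}$\\ \hline
\end{tabular}
\end{center}

The effect can also be certified at a finite horizon. Take the excess return $B=0.25$ and volatility $D=0.2$ used in Li (2024), with no liability, $x_0^2=1$, $T=252$ and $n=2000$. The optimal gain is about $-6.2$, and $J^*\approx0.21$. Let $K\approx-47.8$ be the gain for which
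$$
1+Kr_t=\frac{1-\sqrt{0.4}\,w_t}{1+\theta\sqrt{0.4\Delta}} .
$$
The denominator exceeds $1.0498$. Markov's inequality and (\ref{eq:frac}) below give
$$
\P\big(\hJ(K)>10^{-8}\big)\le10^{1.6}\cdot2000^{0.8}\cdot\big(0.9617\cdot1.0498^{-0.4}\big)^{252}<0.01 .
$$
The true cost of this gain exceeds $10^{26}$. The critical leverage in Theorem \ref{thm:cap} is about $33$ here, which excludes this gain and admits the optimal one.

\section{Conclusion}

We have found the episode threshold of policy search for terminal-cost LQ control with multiplicative noise, and the limit of the sample efficient frontier in asset-liability management. The results concern global minimizers of the sampled terminal cost without an entropy bonus. They do not describe local search or the Bellman-error iteration of Li (2024). They do show that a small sample variance cannot by itself certify the output of such methods. For $p>1$ we have determined exponential rates only. The finer statement of Theorem \ref{thm:scalar}(a) in that case, and the behavior at the critical values, remain open.

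\appendix

\section{Lemmas}

Integrating (\ref{eq:small}) gives
\begin{equation}\label{eq:neg}
\E|A_0x+B_0u|^{-1/2}\le(1+C_0)\,|(x,u)|^{-1/2}.
\end{equation}
In particular $x_t\ne0$ almost surely. By Jensen's inequality, $\E\ln|A_0x+B_0u|$ is bounded below on the unit sphere. The same bounds hold with absolute constants for any Gaussian variable $G$ with $\E G^2=1$, since the law of $G$ has a uniformly bounded density on $[-\frac14,\frac14]$.

\begin{lemma}\label{lem:cap}
Let $y>c_1\ge0$, $H>0$ and $0<\kappa\le\min\{\frac18,\,e^{-y}(y-c_1)/H\}$. Let $Y_0,\dots,Y_N$ be positive and adapted to $(\mathcal F_t)$, with $Y_{t+1}\ge R_tY_t$. Suppose that the conditional law of $R_t>0$ given $\mathcal F_t$ satisfies
\begin{itemize}
\item[(i)] $\E R_t^\alpha\ge e^{-c_1(1-\alpha)}$ for all $\alpha\in[0,1]$;
\item[(ii)] $\E[\zeta^2(1+e^\zeta)e^{|\zeta|/8}]\le H$, where $\zeta=\ln R_t-y$.
\end{itemize}
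Then, for every $M>0$,
$$
\E\min(Y_N,M)\ge\E\big(Y_0^{-\kappa}+(Me^{-yN})^{-\kappa}\big)^{-1/\kappa}.
$$
\end{lemma}

For fixed $y$, condition (ii) follows from a bound on $\E R_t^2+\E R_t^{-1/4}$.

\medskip\noindent
\textit{Proof}. Put $M_t=Me^{-y(N-t)}$ and $\varphi_t(Y)=(Y^{-\kappa}+M_t^{-\kappa})^{-1/\kappa}$. This function is increasing, and $\varphi_N(Y)\le\min(Y,M)$. It suffices to show that $\varphi_t(Y_t)$ is a submartingale. With the $\mathcal F_t$-measurable number $\alpha=Y_t^{-\kappa}/(Y_t^{-\kappa}+M_t^{-\kappa})$,
$$
\varphi_{t+1}(Y_{t+1})\ge e^y\varphi_t(Y_t)\,(1-\alpha+\alpha e^{-\kappa\zeta})^{-1/\kappa}.
$$
The function $\psi(s)=\ln(1-\alpha+\alpha e^{-s})$ has $\psi(0)=0$, $\psi'(0)=-\alpha$ and $\psi''(s)\le(1-\alpha)e^{|s|}$. Taylor's formula and $e^{-a}\ge1-a$ yield
$$
(1-\alpha+\alpha e^{-\kappa\zeta})^{-1/\kappa}\ge e^{\alpha\zeta}\big(1-(1-\alpha)\kappa\zeta^2e^{\kappa|\zeta|}\big).
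$$
By (i) and (ii), the conditional mean of the right side is at least
$$
e^{-y}e^{(y-c_1)(1-\alpha)}-(1-\alpha)\kappa H\ge e^{-y}+(1-\alpha)\big(e^{-y}(y-c_1)-\kappa H\big)\ge e^{-y}.
$$
This is the submartingale inequality. \hfill$\Box$

\begin{lemma}\label{lem:vc}
Let $\mathcal Y$ be a family of nonnegative functions of an episode such that the events $\{Y>a\}$ have VC dimension $n^{o(1)}$. Fix $\delta>0$ and let $M\le n^{1-\delta}$. Then w.h.p., simultaneously for all $Y\in\mathcal Y$,
$$
\hE Y\ge(1-n^{-\delta/4})\,\E\min(Y,M)-n^{-\delta/4}.
$$
Also, for any single $Y\ge0$ and $0<\alpha\le1$,
\begin{equation}\label{eq:frac}
\E(\hE Y)^\alpha\le n^{1-\alpha}\,\E Y^\alpha .
\end{equation}
\end{lemma}

\noindent
\textit{Proof}. We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor (1993)). For a class of events of VC dimension $V$, with probability at least $1-4(2n+1)^Ve^{-n\eta^2/4}$, every event $E$ in the class satisfies $\P(E)-\hE\mathbf 1_E\le\eta\sqrt{\P(E)}$. Take $\eta=n^{-1/2+\delta/4}$ and integrate over $a\in[0,M]$. By Cauchy--Schwarz,
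$$
\E\min(Y,M)-\hE\min(Y,M)\le\eta\sqrt{M\,\E\min(Y,M)}\le n^{-\delta/4}\big(1+\E\min(Y,M)\big).
$$
Inequality (\ref{eq:frac}) follows from $(\sum a_i)^\alpha\le\sum a_i^\alpha$. \hfill$\Box$

\medskip

Multiplying each $Y$ by its own positive constant does not change the family of events. We use this without further comment.

\section{Proof of Theorem \ref{thm:general}}

\textit{Step 1: the optimal moments.} Let $(\mathcal Bf)(x)=\inf_u\E f(A_0x+B_0u)$, and put
$$
\Phi_L=\mathcal B^L|\cdot|^{2\alpha},\qquad \bar\Phi_L=\sup_{|x|=1}\Phi_L(x).
$$
The functions $\Phi_L$ are upper semicontinuous and homogeneous of degree $2\alpha$. Rational controls therefore suffice in the infimum, and dynamic programming shows that $\Phi_L(x)=\inf_\pi\E|x_L|^{2\alpha}$ from the initial state $x$. By Jensen's inequality and (\ref{eq:neg}), $|\ln\bar\Phi_L|\le a_0\alpha L$. Here and below, the constants $a_i>0$ do not depend on $\alpha$ or $L$.

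Controls can be superposed, because the system is linear. Hence
$$
\Phi_L\Big(\sum_{i=1}^pt_iy_i\Big)\le p\sum_{i=1}^p|t_i|^{2\alpha}\Phi_L(y_i).
$$
Fix a unit vector $(x,u)$, and let $y_1,\dots,y_p$ be independent copies of $A_0x+B_0u$. Put $\eta=\min\{1,1/(2pC_0)\}$. By (\ref{eq:small}), with probability at least $\frac12$, each $y_i$ is at distance at least $\eta$ from the span of the others. Every unit vector is then $\sum t_iy_i$ with $|t_i|\le1/\eta$, so $\bar\Phi_L\le p\eta^{-2}\sum_i\Phi_L(y_i)$. Taking expectations and using homogeneity, we obtain the first of the bounds
\begin{equation}\label{eq:both}
\E\Phi_L(A_0x+B_0u)\ge a_1\bar\Phi_L|(x,u)|^{2\alpha},\qquad \E\Phi_L(A_0x)\le a_2\bar\Phi_L|x|^{2\alpha}.
\end{equation}
The second is immediate.

Since $\bar\Phi_{L+L'}\le\bar\Phi_L\bar\Phi_{L'}$, the limit $\Lambda(\alpha)$ of $L^{-1}\ln\bar\Phi_L$ exists, and $\bar\Phi_L\ge e^{L\Lambda(\alpha)}$. By (\ref{eq:both}),
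\begin{equation}\label{eq:unif}
\bar\Phi_L\ge\Phi_L(x)\ge a_3\bar\Phi_L\ge a_3e^{L\Lambda(\alpha)}\qquad(|x|=1).
\end{equation}
This proves the claims about (\ref{eq:Lambda}).

For $\alpha\ge\frac12$, (\ref{eq:both}) shows that controls with $|u_t|\le a_4|x_t|$ suffice. Such controls give $\E|x_T|^4\le e^{a_5T}|x_0|^4$. H\"older's inequality then gives
$$
(2-\alpha)\Lambda(1)\le\Lambda(\alpha)+(1-\alpha)a_5 .
$$
Together with $|\Lambda(\alpha)|\le a_0\alpha$, this shows that $c^*<\infty$. Note also that $F$ is finite and concave, hence continuous, on $(0,\infty)$.

\medskip\noindent
\textit{Step 2: the upper bound.} For rational $\alpha$, richness and (\ref{eq:frac}) give $\pi\in\Pi$ with $\E\hJ(\pi)^\alpha\le e^{\alpha Tf_c(\alpha)+o(T)}$. The ratio $\Lambda(\alpha)/\alpha$ is nondecreasing, so the infimum of $f_c$ over the rationals is $F(c)$. Markov's inequality gives the upper bound in (\ref{eq:main}).

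\medskip\noindent
\textit{Step 3: the lower bound.} Fix $0<c_1<y<c_2<c$ and $\varepsilon>0$, and put $F_1=F(c_1)-\varepsilon$. We claim that there are $L$ and $Q\ge1$ such that, for every unit initial state and every policy,
\begin{equation}\label{eq:block}
\E\min(|x_L|^2,Q)^\alpha\ge e^{L(\alpha F_1-c_1(1-\alpha))},\qquad0\le\alpha\le1.
\end{equation}
By (\ref{eq:neg}), $\E\min(|x_L|^2,Q)^{-1/4}\le(2+2C_0)^L$. The left side of (\ref{eq:block}) is therefore at least $(2+2C_0)^{-4\alpha L}$. This proves (\ref{eq:block}) for $\alpha\le\alpha_0$, where $\alpha_0>0$ does not depend on $L$ or $Q$.

Now fix $L$ with $a_3e^{\alpha_0\varepsilon L}\ge2$. We have $\Lambda(\alpha)\ge\alpha F(c_1)-c_1(1-\alpha)$. Thus, by (\ref{eq:unif}), $\Phi_L(x)$ is at least twice the right side of (\ref{eq:block}) when $\alpha\ge\alpha_0$.

To insert the truncation, let $Q_j\to\infty$ and $\alpha_j\to\alpha\ge\alpha_0$. The functions $f_j=\min(|\cdot|^2,Q_j)^{\alpha_j}$ and $f=|\cdot|^{2\alpha}$ have two properties:
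$$
\liminf f_j(x_j)\ge f(x)\ \mbox{ if }x_j\to x,\qquad f_j(x_j)\to\infty\ \mbox{ if }|x_j|\to\infty .
$$
Both pass to $\mathcal Bf_j$ and $\mathcal Bf$. Indeed, choose nearly optimal controls $u_j$. Along a subsequence, either $(x_j,u_j)$ converges, or it tends to infinity with a convergent direction. In the latter case $|A_0x_j+B_0u_j|\to\infty$ almost surely, by (\ref{eq:small}). Fatou's lemma applies in both cases. It follows that $\liminf\mathcal B^Lf_j(x_j)\ge\Phi_L(x)$ when $x_j\to x$. Compactness of the sphere and of $[\alpha_0,1]$ now proves (\ref{eq:block}) for large $Q$.

Write $T=NL+r$ with $0\le r<L$. Apply Lemma \ref{lem:cap}, with the constants $Lc_1$ and $Ly$ and with $M=e^{c_2T}$, to
$$
Y_i=e^{-iLF_1}|x_{r+iL}|^2,\qquad R_i=e^{-LF_1}\min\big(|x_{r+(i+1)L}|^2/|x_{r+iL}|^2,\,Q\big).
$$
Condition (i) is (\ref{eq:block}), and (ii) follows from the truncation and (\ref{eq:neg}). Also $Me^{-yLN}\ge1$, and $\E Y_0^{-1/4}$ is bounded. Hence $\E\min(Y_N,M)$ is bounded below by a positive constant, uniformly in $T$ and $\pi$. By Lemma \ref{lem:vc}, w.h.p. $\inf_\Pi\hJ$ is at least a constant times $e^{TF_1}$. Let $\varepsilon\downarrow0$ and $c_1\uparrow c$.

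\medskip\noindent
\textit{Step 4: the trained policy.} Fix $\varepsilon>0$ and $0<c_2<c$. Put $M=e^{c_2T}$ and $Y=e^{-T(F(c)+\varepsilon)}|x_T^{\hat\pi}|^2$. Then $\hE Y\to0$. By Lemma \ref{lem:vc}, w.h.p. $\E\min(Y,M)\le1$, and so $\P(Y>M)\le1/M$.

If $c_2>(1-\delta)c$, then w.h.p. none of the fresh episodes has $Y>M$. Markov's inequality for $\min(Y,M)$, with $\varepsilon<\delta$, gives (a).

For (b), H\"older's inequality gives
$$
\E Y^\alpha\le1+(\E Y)^\alpha M^{-(1-\alpha)} .
$$
By (\ref{eq:unif}), the left side is at least a constant times $e^{T(\Lambda(\alpha)-\alpha F(c)-\alpha\varepsilon)}$, which tends to infinity for small $\varepsilon$. Thus $T^{-1}\ln J(\hat\pi)\ge f_{c_2}(\alpha)-o(1)$. Let $c_2\uparrow c$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:scalar}}

\textit{Step 1: the constants.} Homogeneity gives $\Phi_L(x)=(\inf_K\E R_K^\alpha)^L|x|^{2\alpha}$. This proves the formula for $\Lambda$ and shows that the constant gains are rich. By (\ref{eq:neg}),
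\begin{equation}\label{eq:coercive}
\alpha^{-1}\ln\E R_K^\alpha\ge\E\ln R_K\ge\ln(1+|K|^2)-a_6 .
\end{equation}
So the infima over $K$ are attained. The gain $K^*$ is unique, since $\E B_0'B_0$ is positive definite. Using $K^*$ in $\Lambda(\alpha)$ and letting $\alpha\uparrow1$ gives $c^*\ge h$.

If $h=0$, then $R_{K^*}=\beta$ almost surely. The vector $b=B_0/(A_0+B_0K^*)$ then has mean zero, by optimality. For small $k\ne0$,
$$
\E|1+bk|^{1/2}=1-\tfrac18\E(bk)^2+o(|k|^2)<1 .
$$
Thus $\Lambda(\frac14)<\frac14\Lambda(1)$, and $c^*>0$ in this case too.

\medskip\noindent
\textit{Step 2: two uniform bounds.} For a nonempty closed set $\mathcal K\subset\R^m$, let
$$
F_{\mathcal K}(c)=\min_{K\in\mathcal K,\ 0<\alpha\le1}\frac{\ln\E R_K^\alpha+(1-\alpha)c}{\alpha}.
$$
The minimum is attained by (\ref{eq:coercive}), and it is concave and continuous in $c>0$.

Fix $0<c_1<y<c_2<c$. For $K\in\mathcal K$, the variable $R_Ke^{-F_{\mathcal K}(c_1)}$ satisfies (i). It satisfies (ii) uniformly for $|K|\le K_0$. For $|K|>K_0$, multiply it by $(1+K_0^2)/(1+|K|^2)$. The smaller variable satisfies (ii) uniformly. For large $K_0$ its mean logarithm is nonnegative, so it satisfies (i). Lemmas \ref{lem:cap} and \ref{lem:vc} with $M=e^{c_2T}$ give, w.h.p.,
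\begin{equation}\label{eq:low1}
\inf_\Pi\hJ\ge(1-o(1))\,x_0^2\,e^{TF_{\mathcal K}(c_1)}
\end{equation}
for each moderate class whose policies keep $u_t/x_t\in\mathcal K$.

Next let $\beta_K=\E R_K$ and $h_K=\E[(R_K/\beta_K)\ln(R_K/\beta_K)]$. Jensen's inequality under the density $R_K/\beta_K$ gives
\begin{equation}\label{eq:jensen}
\E(R_K/\beta_K)^\alpha\ge e^{-(1-\alpha)h_K}.
\end{equation}
If $c>h$, then $h_K\le c_1<c$ on a bounded neighborhood of $K^*$, for a suitable $c_1$. The two lemmas give, w.h.p. and uniformly on that neighborhood,
\begin{equation}\label{eq:low2}
\hJ(K)\ge(1-o(1))J(K).
\end{equation}
Since $\hJ(K^*)/J^*$ is nonnegative with mean one, it follows that $\hJ(K^*)/J^*\to1$ when $c>h$.

\medskip\noindent
\textit{Step 3: the learned gain.} Let $\mathcal K_c$ be the compact set of gains that attain $F_{\R^m}(c)=F(c)$. Apply (\ref{eq:low1}) to the constant gains at distance at least $\varepsilon$ from $\mathcal K_c$. For $c_1$ near $c$, the exponent is strictly greater than $F(c)$. By (\ref{eq:main}), $\mathrm{dist}(\hat K,\mathcal K_c)\to0$.

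If $c>c^*$, the only minimizer of $f_c$ is $\alpha=1$. So $\hat K\to K^*$, and (\ref{eq:low2}) gives $J(\hat K)/J^*\to1$. The rest of (a) follows from (\ref{eq:low1}) with $\mathcal K=\R^m$ and $c_1\in(c^*,c)$.

If $c<c^*$, then $\alpha=1$ is not a minimizer. To finish (b), we show that $K^*\notin\mathcal K_c$ for the system (\ref{eq:li}). Put $a=A+BK^*$ and $b=C+DK^*$. The vector $(a,b)$ is nonzero and orthogonal to $(B,D)$, so $ab\ne0$.

For $0<\alpha<1$, the function $\phi(a,s)=\E|a+\sqrt s\,w|^{2\alpha}$ satisfies $\phi_s=\frac12\phi_{aa}$. For fixed $s=b^2$, write $\phi=\Psi(a^2)$. By (\ref{eq:poisson}), $\Psi$ is a constant times a Poisson average, with parameter $a^2/(2s)$, of the sequence $\Gamma(j+\alpha+\frac12)/\Gamma(j+\frac12)$. The second differences of this sequence are
$$
\alpha(\alpha-1)\,\Gamma(j+\alpha+\tfrac12)/\Gamma(j+\tfrac52)<0 .
$$
Hence $\Psi''<0$. At $K^*$ we have $\mathrm ds/\mathrm dK=2bD=-2aB$, so
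\begin{equation}\label{eq:noncrit}
\frac{\mathrm d}{\mathrm dK}\E R_K^\alpha\Big|_{K=K^*}=B(\phi_a-a\phi_{aa})=-4a^3B\,\Psi''(a^2)\ne0 .
\end{equation}
Thus $\min_{\mathcal K_c}\beta_K>\beta$. Since $J(K)/J^*=(\beta_K/\beta)^T$, (b) follows.

\medskip\noindent
\textit{Step 4: general classes.} By (\ref{eq:coercive}) and continuity, the minimizers of $\E R_K^\alpha$ tend to $K^*$ as $\alpha\uparrow1$. So (\ref{eq:jensen}) gives
$$
\Lambda(\alpha)\ge\alpha\ln\beta-(1-\alpha)(h+o(1)).
$$
If $h<c<c^*$, then for $\alpha$ near one we have both $f_c(\alpha)>\ln\beta$ and $\Lambda(\alpha)>\alpha F(c)$. Theorem \ref{thm:general}(b) and Step 2 give (c). \hfill$\Box$

\section{Proof of Theorem \ref{thm:alm}}

For fixed $\alpha<\frac12$, dominated convergence gives
\begin{equation}\label{eq:taylor}
\E|1+kw|^{2\alpha}=1-\alpha(1-2\alpha)k^2+o(k^2),\qquad k\to0 .
\end{equation}
So $c_0>0$. The expectation is at least one for $\alpha\ge\frac12$. It is bounded away from zero for all $\alpha$ and $k$, by the Gaussian bound in Appendix A. So $c_0<\infty$.

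The liability, the product $\prod(1+k^*\tilde r_t)$ and the account $z^{(2)}$ jointly solve a linear recursion. Its matrices have the form $I+\sqrt\Delta\,G_t+O(\Delta)$, where the $G_t$ are independent centered Gaussian matrices with bounded variances. Each even moment grows by a factor $1+O(\Delta)$ per step. All moments of these processes, and hence of $S^*$, are therefore bounded uniformly in $T$.

\medskip\noindent
\textit{Step 1: a one-period estimate.} Fix $\varepsilon>0$, and let $Y_t$ be the optimal cost-to-go in (\ref{eq:z}) for the terminal cost $z_T^2+\varepsilon l_T^2$. Explicitly,
$$
Y_t=\beta^{T-t}z_t^2+P_tl_t^2,\qquad P_T=\varepsilon,\qquad
P_t=(\E q_t^2)P_{t+1}+\sigma^2\Delta(\beta g^2)^{T-t-1}.
$$
The $P_t$ are bounded above and away from zero, and $Y_t>0$ almost surely. Under any policy, the ratio $R=Y_{t+1}/Y_t$ has conditional mean at least one. It has the form
$$
R=\big(a\beta^{-1/2}+b\tilde r_t+\eta w_t^\perp\big)^2+(1-a^2)\,\nu q_t^2 .
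$$
Here $a=\beta^{(T-t)/2}z_t/\sqrt{Y_t}\in[-1,1]$, $b\in\R$, $\eta=O(\sqrt\Delta)$ and $\nu=P_{t+1}/P_t=1+O(\Delta)$ are all known at time $t$. In this step, expectations are conditional on the past.

Fix $c_1>c_0$. Let $G$ be the Gaussian variable inside the first square, so that $\E G^2\ge\max(a^2,b^2)$. If $|b|>b_0$, then $R\ge b_0^2G^2/\E G^2$. For a large absolute constant $b_0$, this smaller variable has nonnegative mean logarithm, and it satisfies (i) and (ii) of Lemma \ref{lem:cap}.

Now let $|b|\le b_0$. All positive moments of $R$ are bounded. So is $\E R^{-1/4}$: use the first term of $R$ if $a^2\ge\frac12$, and the second otherwise. This gives (ii).

We claim that (i) holds for all large $T$. If not, there is a sequence with $T_j\to\infty$ and
\begin{equation}\label{eq:contra}
\E R_j^{\alpha_j}<e^{-c_1(1-\alpha_j)},\qquad(a_j,b_j,\alpha_j)\to(a,b,\alpha).
\end{equation}
Realize all the $R_j$ with the same Gaussian pair $(w,w^\perp)$. Then $R_j\to R_\infty=(a+bw)^2+1-a^2$ almost surely, and $\E R_j^{\alpha_j}\to\E R_\infty^\alpha$.

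Suppose that $\alpha<1$. Concavity and (\ref{eq:c0}) give
$$
\E R_\infty^\alpha\ge a^2e^{-c_0(1-\alpha)}+1-a^2\ge e^{-c_0(1-\alpha)} ,
$$
where for $a=0$ we simply use $R_\infty\ge1$. This contradicts (\ref{eq:contra}).

Suppose that $\alpha=1$. Then $1+b^2=\E R_\infty\le1$, so $R_\infty=1$ and $\E[R_j\ln R_j]\to0$. Since $\E R_j\ge1$, Jensen's inequality under the density $R_j/\E R_j$ gives
$$
\E R_j^{\alpha_j}\ge\exp\big\{-(1-\alpha_j)\,\E[R_j\ln R_j]/\E R_j\big\}.
$$
This also contradicts (\ref{eq:contra}), and the claim is proved.

\medskip\noindent
\textit{Step 2: lower bounds.} Let $0<s\le1$, $c_2>sc_0$ and $M=e^{c_2T}$. Choose $c_0<c_1<y<c_2/s$, and apply Lemma \ref{lem:cap} from time $t_0=T-\lfloor sT\rfloor$. Then $Me^{-y(T-t_0)}\to\infty$.

We have $Y_{t_0}\ge P_{t_0}l_{t_0}^2$. The right side is uniformly integrable and has mean at least $U(s)-o(1)$. Also $\min(Y_T,M)\le\min(z_T^2,M)+\varepsilon l_T^2$. Letting $T\to\infty$ and then $\varepsilon\downarrow0$, we obtain, with $\gamma=d$,
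\begin{equation}\label{eq:t1}
\inf_\pi\E\min\big((S^\pi-d)^2,e^{c_2T}\big)\ge U(s)-o(1),\qquad c_2>sc_0 .
\end{equation}
For $s=1$ and $\gamma=\gamma_T$, we use instead that $Y_0\ge J_T:=\E(S^*-\gamma_T)^2$. This gives
\begin{equation}\label{eq:t2}
\inf_\pi\E\min\big((S^\pi-\gamma_T)^2,e^{c_2T}\big)\ge J_T-o(1),\qquad c_2>c_0 .
\end{equation}
Both infima are over all policies.

If $c<c_0$, then (\ref{eq:t1}) and Lemma \ref{lem:vc} give $\widehat V\ge U(s)-o(1)$ w.h.p. for each $s<c/c_0$. Next, every feasible policy satisfies
\begin{equation}\label{eq:lagr}
\hE(S-\gamma_T)^2=\hE(S-d)^2+(\gamma_T-d)^2,
\end{equation}
while $J_T=V^*+(\gamma_T-d)^2+o(1)$. If $c>c_0$, then (\ref{eq:t2}) and Lemma \ref{lem:vc} give $\widehat V\ge V^*-o(1)$ w.h.p.

\medskip\noindent
\textit{Step 3: upper bounds.} The policy (\ref{eq:two}) has
$$
S=\gamma+(\zeta-\gamma)W+z_T^{(2)},\qquad W=\prod_{t=t_0}^{T-1}(1+k\tilde r_t),\qquad \zeta=X_0-g^Tl_0+\sum_{t<t_0}\xi_t .
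$$
The variables $W$, $\zeta$ and $z_T^{(2)}$ do not depend on $\gamma$.

First take $t_0=0$ and $k=k^*$. By Chebyshev's inequality, the sample moments of $(W,z^{(2)}_T)$ of order at most two differ from their means by $o(1)$. Since $\hE W\to e^{-\theta^2}\ne1$, the sample constraint has a solution $\gamma=\gamma_T+o(1)$. Hence $\widehat V\le V^*+o(1)$.

Now let $c<c_0$, $s\in(c/c_0,1)$ and $t_0=T-\lfloor sT\rfloor$. Choose $k$ and $\alpha$ with
$$
-s\ln\E|1+kw|^{2\alpha}>(1-\alpha)c .
$$
Then $n^{1-\alpha}\E|W|^{2\alpha}\to0$. The variable $\zeta$ is independent of $W$ and has bounded second moment. By (\ref{eq:frac}), $\hE[(1+\zeta^2)W^2]\to0$. Moreover $\hE z_T^{(2)}\to0$ and $\hE(z_T^{(2)})^2\to U(s)$. The sample constraint thus has a solution $\gamma=d+o(1)$, and $\widehat V\le U(s)+o(1)$. Since $U$ is continuous, both limits of $\widehat V$ are proved.

\medskip\noindent
\textit{Step 4: the trained policy above the threshold.} Put $Z=S^{\hat\pi}-\gamma_T$ and $Z^*=S^*-\gamma_T$. Let $c_0<c_3<c_2<c$ and $M=e^{c_2T}$. By (\ref{eq:lagr}) and Lemma \ref{lem:vc}, $\E\min(Z^2,M)\le J_T+o(1)$ w.h.p.

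Averaging the two control processes gives a policy with terminal value $(Z+Z^*)/2$. Apply (\ref{eq:t2}) to it with $c_3$, and use the parallelogram identity on $\{Z^2\le M\}$:
$$
J_T-o(1)\le\tfrac12\E\min(Z^2,M)+\tfrac12J_T-\tfrac14\E\big[(Z-Z^*)^2;\,Z^2\le M\big]+e^{c_3T}\,\P(Z^2>M).
$$
Since $\P(Z^2>M)=O(1/M)$, we get $Z-Z^*\to0$ in probability. This proves (a).

\medskip\noindent
\textit{Step 5: the trained policy below the threshold.} Keep $Z$ and $Z^*$, and let $M=e^{c_2T}$ with $0<c_2<c$. The hypothesis in (b) gives $U(c/c_0)<V^*$. By (\ref{eq:lagr}) and Lemma \ref{lem:vc}, there is $\varepsilon\in(0,1)$ with
$$
\E\min(Z^2,M)\le(1-\varepsilon)^2J_T\qquad\mbox{w.h.p.}
$$
We may assume that $\E Z^2<\infty$. Each $Z^*+\lambda(Z-Z^*)$, $\lambda\in\R$, is produced by a policy, so optimality gives $\E[Z^*Z]=J_T$. Split this expectation at $Z^2=M$. For every $j>2$, H\"older's inequality gives
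$$
J_T\le(1-\varepsilon)J_T+\|Z\|_2\,\|Z^*\|_j\,(J_T/M)^{1/2-1/j}.
$$
The numbers $J_T$ have a positive limit, and $\|Z^*\|_j$ is bounded. So $\E Z^2$ is at least a constant times $M^{1-2/j}$.

Finally, $\P(|Z|\le a)\ge\frac12$ for a constant $a$. This gives $|\E Z|\le a+\sqrt{2\,\mathrm{Var}(Z)}$, and hence $\E Z^2\le2a^2+5\,\mathrm{Var}(Z)$. Taking $j$ large and $c_2$ near $c$ proves (b). \hfill$\Box$

\section{Proof of Theorem \ref{thm:cap}}

The dynamics are $x_{t+1}=(1+k_t\tilde r_t)x_t$ with $|k_t|\le\bar k$, where $T\bar k^2=\chi^2\ln n$. Thus $\bar k\to0$ and $\Delta=o(\bar k^2)$. We use
\begin{equation}\label{eq:omega}
\omega:=\max_{0\le\alpha<1}\frac{\alpha(1-2\alpha)}{1-\alpha}=3-2\sqrt2=(1+\sqrt2)^{-2},
\end{equation}
where the maximum is attained at $\alpha=1-1/\sqrt2$.

\medskip\noindent
(a) Let $R=(1+k\tilde r_t)^2/\beta$ and $\psi_k(\alpha)=\ln\E R^\alpha$. On $\{|k\tilde r_t|\le\frac12\}$ we have
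$$
\ln R=2kw_t+O\big(\bar k^2(1+w_t^2)\big).
$$
The complementary event has probability $O(e^{-1/(10\bar k^2)})$. All positive moments of $R$, and $\E R^{-1/4}$, are bounded. By H\"older's inequality, that event contributes $o(\bar k^2)$ to each expectation below. Uniformly in $|k|\le\bar k$ and $\alpha\in[0,1]$, we obtain
$$
0\le\psi_k(1)=k^2+o(\bar k^2),\qquad
\psi_k''(\alpha)\le\frac{\E[R^\alpha\ln^2R]}{\E R^\alpha}=4\psi_k(1)+o(\bar k^2).
$$
Since $\psi_k(0)=0$, it follows that
$$
\psi_k(\alpha)\ge\alpha\psi_k(1)-\alpha(1-\alpha)\big(2\psi_k(1)+o(\bar k^2)\big).
$$

Choose $\varepsilon\in(0,\frac13)$ with $(\omega+4\varepsilon)\chi^2<1-\varepsilon$. We have $\alpha(1+\varepsilon-2\alpha)\le(1-\alpha)(\omega+2\varepsilon)$. For $\alpha\le\frac23$ this follows from (\ref{eq:omega}), and for larger $\alpha$ the left side is negative. Hence, for large $T$,
$$
\psi_k(\alpha)-\alpha\varepsilon\psi_k(1)\ge-(1-\alpha)(\omega+3\varepsilon)\bar k^2 .
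$$
So $Re^{-\varepsilon\psi_k(1)}$ satisfies Lemma \ref{lem:cap} with
$$
c_1=(\omega+3\varepsilon)\bar k^2,\qquad y=(\omega+4\varepsilon)\bar k^2,\qquad H=O(\bar k^2).
$$
In particular, $\kappa$ can be chosen independently of $T$. Take
$$
Y_t=\beta^{T-t}x_t^2\exp\Big\{-\varepsilon\sum_{j<t}\psi_{k_j}(1)\Big\},\qquad M=n^{1-\varepsilon}.
$$
Then $Me^{-yT}\to\infty$, so $\E\min(Y_T,M)\ge(1-o(1))J^*$ for all policies satisfying (\ref{eq:cap}). Since $x_T^2\ge Y_T$, Lemma \ref{lem:vc} gives $\inf_\Pi\hJ\ge(1-o(1))J^*$ w.h.p.

The optimal gain $-\theta\beta/D$ eventually lies in $\Pi$. Its sample cost is $(1+o(1))J^*$ by Chebyshev's inequality. This proves the first claim. For a constant gain, $Y_T=x_T^2\,(J^*/J(K))^\varepsilon$. Lemma \ref{lem:vc} then gives, uniformly in $K$,
$$
\hJ(K)\ge(1-o(1))\,J^*\,(J(K)/J^*)^\varepsilon .
$$
This proves the second claim.

\medskip\noindent
(b) Take the constant $k=\bar k$ and $\alpha=1-1/\sqrt2$. By (\ref{eq:taylor}) and $\bar k\sqrt\Delta=o(\bar k^2)$,
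$$
n^{1-\alpha}\,\E|x_T|^{2\alpha}=n^{(1-\alpha)(1-\omega\chi^2)+o(1)}\to0 .
$$
By (\ref{eq:frac}), $\inf_\Pi\hJ\to0$. Lemma \ref{lem:vc} gives $\E\min((x_T^{\hat\pi})^2,n^{1-\delta/2})\to0$. The H\"older argument in Step 5 of Appendix D now applies with $Z=x_T^{\hat\pi}$, $J_T=J^*$ and $M=n^{1-\delta/2}$. It gives $J(\hat\pi)\ge n^{1-\delta}$ w.h.p. \hfill$\Box$

\section{Proof of Proposition \ref{prop:pool}}

(a) The computation (\ref{eq:noncrit}) also applies to $\E\ln R_K$. The sequence in the Poisson average is then $(\Gamma'/\Gamma)(j+\frac12)$, whose differences $1/(j+\frac12)$ strictly decrease. So there are $K$ and $\lambda$ with $\E\ln R_K<\lambda<\E\ln R_{K^*}$. For small $s>0$,
$$
\E(R_Ke^{-\lambda})^s<1,\qquad \E(R_{K^*}e^{-\lambda})^{-s}<1 .
$$
By Markov's inequality, outside an event of exponentially small probability, an episode has cost below $x_0^2e^{\lambda T}$ under $K$ and above it under $K^*$. A union bound over the episodes proves (a).

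(b) The gain $\tilde K$ is a least-squares estimate from $nT$ i.i.d. observations with finite fourth moments. Hence $\tilde K-K^*=O_{\P}((nT)^{-1/2})$, and
$$
\frac{J(\tilde K)}{J^*}=\Big(1+\frac{(B^2+D^2)(\tilde K-K^*)^2}{\beta}\Big)^T=1+O_{\P}(1/n).
$$
\hfill$\Box$

\end{document}
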